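# Selling Time Slots in Advance on a Single Server: A Threshold Between Polynomial Time and EXP-Completeness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boodaghians, Fusco, Leonardi, Mansour and Mehta showed how to price a non-preemptive server for i.i.d. jobs that are placed at the earliest available time. They left open the case of jobs that ask for a later time. We study that case. A job has a length $L$, a value, and a window of acceptable starting times. On arrival it is either rejected or irrevocably given an interval. Lengths and delays are written in unary.

The complexity is governed by the *slack*, the difference between a job's latest and earliest start. If the slack never exceeds $L$, optimal posted prices can be computed in polynomial time for welfare, and for revenue when only values are private. With zero slack, the same holds for revenue when the whole type is private. If the slack may reach $L+L^{\varepsilon}$, for any fixed $\varepsilon>0$, all three problems become EXP-complete for a discount factor written in binary, and PSPACE-complete for a finite horizon written in unary. In the discounted setting, no polynomial-time algorithm computes even the first menu of an optimal mechanism. This last statement needs no complexity assumption.

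## 1 Introduction

Computing time is often sold in advance. A customer asks for some consecutive time within a future window, and the seller must answer at once, without knowing who will come next. Boodaghians et al. [1] study a basic Bayesian model of server pricing, with one server and one i.i.d. job per period. Their mechanism appends each accepted job to the end of the schedule, so its state is a single number. Under a distributional assumption, they compute its revenue-optimal truthful prices in polynomial time. They list jobs that request a later start among their open directions.

Once such jobs are allowed, the schedule has gaps, and the state is an entire calendar. A large state space does not by itself make a problem hard, and this problem has a great deal of symmetry. There is one server, every period has the same distribution, and the calendar starts empty.

**Question.** When jobs can book ahead on a single server, is there still an efficient, truthful and optimal mechanism?

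We show that there is one for narrow windows, and that there is provably none for slightly wider windows. With narrow windows, the gaps of the calendar can be priced separately. With slightly wider windows, two neighbouring gaps can compete for a job. This weak interaction is enough to make an optimal seller write an arbitrary exponential-time verification into the calendar.

### 1.1 Summary of Results

Throughout, bookings are immediate and irrevocable, and lengths and delays are in unary.

1. **Narrow windows (Theorem 3).** Suppose every job has slack at most its length. We compute exactly optimal posted prices in polynomial time for welfare, and for revenue with private values. For zero slack, we also do so for revenue when value, length and starting time are all private. The job parameters may be arbitrarily correlated.

2. **Wider windows (Theorem 10).** Fix $\varepsilon>0$ and allow slack up to $L+L^\varepsilon$. Deciding whether the optimal discounted revenue or welfare reaches a threshold is EXP-complete, with the discount factor in binary. For a finite horizon in unary, the problem is PSPACE-complete and has no FPTAS unless $\mathrm P=\mathrm{PSPACE}$. The hardness holds for posted prices and equally for the class of all individually rational mechanisms that commit on arrival.

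3. **Running the mechanism (Theorem 11).** In the same discounted setting, computing an optimal menu for the empty calendar is EXP-hard under Turing reductions. Hence it cannot be done in polynomial time.

The hard instances use jobs that refuse to start immediately. We do not settle the case where every window opens at the job's arrival.

### 1.2 Related Work

Jobs with future windows appear in the cloud architecture of Babaioff et al. [2] and in the time-of-use pricing of Chawla et al. [3]. Approximation guarantees for selling intervals and advance reservations are given in [4, 5, 6, 7]. For rigid requests, splitting the value of one resource over its maximal free intervals is a known device in revenue management (see [6, 7]). Section 3 extends it to slack $L$ and combines it with incentive constraints. Our main contribution is that it fails, in the strongest sense, just beyond that point.

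The closest hardness result is that of Papadimitriou and Tsitsiklis [8], who prove that controlling a closed multiclass queueing network is EXP-complete. Papadimitriou et al. [9] prove PSPACE-hardness for online stochastic matching, and Moseley et al. [10] prove hardness for stochastic scheduling on parallel machines. These problems involve a network, a graph, or a list of distinct jobs. Here a reduction may choose only one stationary distribution for one server.

Our proof borrows several ideas:

- stochastic optimization as a game against nature [11];
- computations encoded in periodic problems and tilings [12, 13, 14];
- integers with distinct sums as a way to handle translation invariance [15];
- the interactive proofs of Goldwasser, Kalai and Rothblum [16] and of Shamir [17], which we use as black boxes.

### 1.3 Structure of the Paper

Section 2 defines the model. Section 3 gives the algorithm for narrow windows. Section 4 builds the hard instances and derives the lower bounds. Section 5 lists open problems. The remaining proofs are in Appendix A.

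## 2 Model

**Notation.** Intervals $[a,b)$ are sets of integers, called *slots*, and slot $t$ is used in period $t$. The *holes* of a set of slots are its maximal intervals. Its *walls* are the maximal intervals between consecutive holes.

**Jobs with Windows.** In each period $t\ge0$, one job arrives with a type $(L,V,A,D)$ drawn independently from a known, finitely supported distribution $Q$. It has value $V$ for receiving $L$ consecutive slots that start between $t+A$ and $t+D$ inclusive, where $0\le A\le D$. It *fits* in a set that contains such an interval. Its *slack* is $D-A$. The jobs of [1] have $A=0$. We write $K$ for an upper bound on $D+L$.

The *calendar* is the set of unbooked slots from the current period on, shifted so that the current slot is $0$. Initially nothing is booked. A booking is made when the job arrives and is never moved or cancelled.

**Price Menus.** In each period the seller posts a price in $[0,\infty]$ for every free interval within $[0,K)$. The job buys a cheapest interval in which it fits, provided the price is at most $V$. Ties are broken as the seller recommends. Since the job chooses from a fixed menu, the mechanism is truthful. As in [1], arrival times are not strategic.

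**Objectives.** We consider three objectives.

- *Revenue with private types:* the menu is posted before anything about the job is seen.
- *Revenue with private values:* the menu may depend on $(L,A,D)$.
- *Welfare:* the total value of the accepted jobs. Here the optimum is over all online booking rules, including those that see the whole type.

For revenue, we may round each price up to the next value in the support of $V$, or to $\infty$. The optimal welfare bounds the expected revenue of every individually rational mechanism that commits on arrival.

Gains are counted in the period of sale. They are summed over $T$ periods, or over all periods with a discount factor $\gamma<1$. The integers $K$ and $T$ are in unary. Probabilities, values and $\gamma$ are rationals in binary. Each problem is a finite Markov decision process, so it has a deterministic optimal policy that depends only on the period and the calendar [18].

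## 3 Bayes-optimal Strategies for Narrow Windows

### 3.1 Decomposing the Calendar

For a set $X$ of slots, let $X^-=\{x-1:x\in X,\ x\ge1\}$. Let $U_t(C)$ be the optimum from period $t$ on with calendar $C$, where $\gamma=1$ is allowed for a finite horizon. The opportunity cost of selling an interval $I$ is
$$c_t(I)=\gamma\bigl(U_{t+1}(C^-)-U_{t+1}((C\setminus I)^-)\bigr).$$
A seller can always ignore free slots, so $c_t$ is nonnegative and monotone under inclusion.

Let $\mathrm{Opt}(X,c)$ be the best expected gain minus cost in one period, when only intervals inside $X$ are offered and selling $I$ costs $c(I)$. The Bellman equation is
$$U_t(C)=\gamma U_{t+1}(C^-)+\mathrm{Opt}(C,c_t).$$

**Lemma 1.** *Suppose every type has slack at most $L$. Then $U_t(C)=\sum_h f_t(h)$, summed over the holes $h$ of $C$, where $f_T=0$, $f_t(\emptyset)=0$, and*
$$f_t(h)=\gamma f_{t+1}(h^-)+\mathrm{Opt}(h,c_t).$$
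*If removing $I$ from $h$ leaves the pieces $h_1$ and $h_2$, then*
$$c_t(I)=\gamma\bigl(f_{t+1}(h^-)-f_{t+1}(h_1^-)-f_{t+1}(h_2^-)\bigr).$$

### 3.2 Solving for the Optimal Policy

There are only $O(K^2)$ possible holes, so it remains to price one hole for one period.

**Lemma 2.** *For nonnegative monotone costs, $\mathrm{Opt}(h,c)$ and a menu attaining it can be computed in polynomial time for welfare and for revenue with private values. The same holds for revenue with private types if every slack is zero.*

**Theorem 3.** *With a finite or a discounted horizon, an exactly optimal posted-price policy can be computed in polynomial time:*

1. *for welfare, and for revenue with private values, if every type has slack at most $L$;*
2. *for revenue with private types, if every type has slack zero.*

The proofs are in Appendix A.1.

## 4 Hardness of Pricing with Wider Windows

Fix $\varepsilon\in(0,1]$. We construct a distribution with a target rate $G$ of revenue per period. To earn this rate, the seller must book thin, evenly spaced walls far in the future, and thicken them in stages as they approach the present. Each thickening shifts the centre of a wall, and the shifts spell out one step of a computation. The holes between walls check that consecutive steps agree. One job type supplies random bits. The rate $G$ is essentially attainable if a prover can always convince a certain verifier, and is out of reach otherwise.

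### 4.1 Verifiers and Columns

A *verifier* is a one-tape Turing machine in which each step is deterministic, reads a fresh fair bit, or reads a bit from a prover who has seen all earlier bits.

**Lemma 4.** *For every language in EXP there are a verifier and a polynomial $S$ in the input length, at least as large as that length, with the following properties.*

- *The verifier uses $\Theta(S)$ cells and always halts within $2^{O(S)}$ steps.*
- *On a yes-input, some prover makes it accept with certainty.*
- *On a no-input, it accepts with probability at most $2^{-S^2}$ against every prover.*

*For a language in PSPACE, the running time can be taken to be polynomial.*

Fix a language, its verifier, and a sufficiently long input. Constants may depend on the verifier and on $\varepsilon$. Let $\Delta$ be the least power of 3 that is at least $S^2$. Let $n$ be the least power of 3 that is at least both $S^2$ and the bound on the running time. Put $\tau=3\Delta n$.

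A *word* consists of a ternary counter modulo $\tau$ (lowest digit first), one bit called the *latch*, and a configuration of the verifier. A *column* is a triple $(\omega,c,\omega')$ of an input word, a coin bit and an output word. With $j$ the counter of $\omega$, it must obey these rules.

- The counter of $\omega'$ is $j+1\bmod\tau$. The *label* of the column is $j\bmod 3$, and $c=0$ unless the label is $0$.
- If $j\equiv0\pmod{3\Delta}$, the latch is set to $c$.
- If $j\equiv\Delta\pmod{3\Delta}$, the verifier makes one step, unless it has halted. A random step uses the latch, and a prover step may use either bit.
- If $j=\tau-1$, the configuration in $\omega$ is accepting and the one in $\omega'$ is initial.
- Nothing else changes.

A sequence of columns is *linked* if each output word is the next input word. Any $2\tau$ linked columns contain a complete accepting run of the verifier, with counters $0,\dots,\tau-1$.

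These rules can be checked in one nondeterministic pass over the letter pairs $(\omega_i,\omega'_i)$, with constant memory and transitions that depend on $i$. Indeed, the counter needs a carry and a few flags, a machine step is local, and the initial configuration can be built into the transitions. We therefore obtain a layered graph, with layers $0,\dots,R$ of constant size and $R=\Theta(S)$, whose *full paths* (from layer $0$ to layer $R$) spell exactly the columns:

- Layer 0 is a root, and layer 1 has one vertex for each label.
- Layer 2 records the label and $c$. Let $e^*$ be the unique edge that sets $c=1$.
- Each later vertex records the label, one letter pair, and the memory of the checker. The last layer keeps only accepting memory states.

An ordered pair $(y,z)$ in a layer $r\ge1$ is *compatible* if the label of $z$ is that of $y$ plus one modulo 3 and, when $r\ge3$, the output letter of $y$ is the input letter of $z$. Two full paths are compatible in every layer exactly when their columns are linked.

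### 4.2 The Job Distribution

Number the vertices $1,\dots,\nu$. Put $b=5\nu^4$ and $M=b^4$, and give vertex $u$ the code
$$a_u=u+bu^2+b^2u^3+b^3u^4<M.$$
The base-$b$ digits of a sum of four codes are the first four power sums of the vertices. By Newton's identities,

> $(\ast)$ for each $k\le4$, a sum of $k$ codes determines the multiset of its $k$ vertices.

For an edge $e=(u,u')$, let $x_e=10M+a_{u'}-a_u$. These numbers are distinct and lie in $(9M,11M)$. Define the wall thicknesses and the spacing by
$$w_r=80M(r+1),\qquad H=(100\,w_R)^{\lceil1/\varepsilon\rceil}.$$
The allowed hole sizes are $\Sigma_0=\{H-w_0\}$ and, for $r\ge1$,
$$\Sigma_r=\{H-w_r+a_z-a_y:(y,z)\text{ compatible in layer }r\}.$$
They all lie in $(0.9H,H)$. Finally, put
$$\eta=\frac1{64H^3},\qquad B=(2\tau+20)H,\qquad \kappa=\frac{\eta}{2B},\qquad G=3(R+1)+\frac{\eta}{6H}.$$

Each *stage* $r=0,\dots,R$ has two kinds of job types.

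**Bricks.** Stage 0 has one brick, of length $80M$. Stage $r\ge1$ has two bricks, of lengths $40M\pm x_e$, for each edge $e$ entering layer $r$. A stage-$r$ brick of length $L$ has value $2(R+1-r)L$ and slack $M$. The one exception is the *coin brick*, of length $40M+x_{e^*}$. It has slack $0$, and a bonus $\eta$ is added to its value.

**Probes.** Each probe has a *weight*. Let $\beta_r(s)=(s-w_r)/(s+1)$, which is increasing in $s$.

- For each $\sigma\in\Sigma_r$ there is a *size probe* of length $\sigma$ and slack $\sigma$. Its weight is $\beta_r(\sigma)-\beta_r(\sigma')$, where $\sigma'$ is the predecessor of $\sigma$ in $\Sigma_r$. For the smallest $\sigma$, the weight is $\beta_r(\sigma)$.
- There is one *wall probe*, of length $L=\min\Sigma_r$, slack $L+w_r-1$, and weight $2$.

Only the wall probes have slack above $L$, and by the choice of $H$ their slack is at most $L+L^\varepsilon$.

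**Zones.** Each probe forms a *zone* by itself, as does the coin brick. The other bricks of each stage form one zone. Order the $Z=O(S)$ zones by stage, with bricks before probes, and with the coin brick first in stage 2. The types of zone $i$ have $A=4H(Z-i)$, and we take $K=4HZ$. Write $A^*$ for the value of $A$ of the coin brick.

A job arriving in period $t$ can use only slots in $[t+A,\,t+A+3H)$. Thus each slot, as it approaches the present, passes through the zones in order.

**Probabilities.** Each probe has probability $\delta=\kappa/K^4$, and its value is its weight divided by $\delta$. The coin brick has probability $1/2$. The other bricks share the rest equally, so each has probability $p\ge1/(12\nu^2)$.

We have $K=S^{O(1)}$ and $1/\kappa=\tau S^{O(1)}=2^{O(S)}$, so the instance is built in polynomial time. Incentives cost nothing in it.

**Lemma 5.** *For this distribution, with either horizon, posted prices with private types earn the optimal welfare.*

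*Proof.* Take a deterministic welfare-optimal rule that books exactly $L$ slots for each accepted job. For each type it would accept, offer the interval it would book, priced at that type's value. Offer nothing else.

A job fits in the offer meant for another type only if that type is in the same zone and is longer. Within a zone, values strictly increase with length, so such an offer is unaffordable. Hence every job is treated as the rule prescribes, and pays its value if accepted. ∎

### 4.3 The Structure of Near-Optimal Calendars

Fix $T$ and let $\Lambda=[0,T+K)$. A *layout* is a collection of disjoint bricks in $\Lambda$. Let $F_r$ be the set of slots of $\Lambda$ not covered by bricks of stages $0,\dots,r$. Note that $F_r$ ignores probes.

The *score* of a layout is the value of its bricks without bonuses, plus
$$\sum_r\ \sum_{\text{stage-}r\text{ probes}}\text{weight}\cdot\#\{t\in\mathbb Z:\text{the probe, arriving in period }t,\text{ fits in }F_r\}.$$

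A hole $[a,a')$ of $F_r$ of size at least $\min\Sigma_r$ has the *shadow* $[a,a'+w_r)$. Let $n_r(y)$ be the number of these shadows that contain slot $y$.

**Lemma 6.** *The score of every layout equals*
$$(R+1)(3T+4K)-\sum_{r=0}^R\Bigl(\sum_{h\text{ hole of }F_r}d_r(|h|)+\sum_{0\le y<T+2K}|n_r(y)-1|\Bigr),$$
*where $d_r(s)=0$ for $s\in\Sigma_r$, and $s/H^2\le d_r(s)\le2s$ otherwise.*

Call a slot $y\in\Lambda$ *flawed* if, for some $r$, either $n_r(y)\ne1$ or $y$ lies in a hole of $F_r$ whose size is not in $\Sigma_r$. By Lemma 6, each flawed slot costs at least $1/H^2$.

Say that a wall *grows along $e$ with sign $\theta=\pm1$* if it gains exactly two bricks: one of length $40M+x_e$ on side $\theta$ (the right side for $+1$), and one of length $40M-x_e$ on the other side. A wall of $F_0$ *traces* a full path with sign $\theta$ if at each stage $r\ge1$ it grows along the $r$-th edge of the path with that sign.

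**Lemma 7.** *Let $J\subseteq\Lambda$ be an interval of at least $20H$ slots, none of them flawed. Consider the walls of $F_0$ in $J$ at distance at least $3H$ from its ends.*

1. *They have thickness $w_0$ and are spaced $H$ apart.*
2. *They trace full paths with a common sign $\theta$.*
3. *Read in direction $\theta$, their columns are linked.*

*Every brick in $J$ at distance at least $4H$ from its ends is part of one of these growing walls.*

The sign $-1$ cannot be excluded by geometry, because hole sizes and wall thicknesses are invariant under reflection. It is excluded by causality. A seller who writes the computation backwards must commit to the latch before the coin arrives.

**Lemma 8.** *On a yes-input, there is a booking rule whose expected welfare in the first $T$ periods is at least $(G-\kappa/4)T-K^3$, for every $T$.*

**Lemma 9.** *On a no-input, every booking rule has expected welfare at most $(G-\kappa)T+K^3$ in the first $T$ periods, for every $T$.*

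Lemmas 4 and 6–9 are proved in Appendices A.2–A.4.

### 4.4 Complexity of the Optimal Policy

**Theorem 10 (Optimal Value).** *Fix $\varepsilon>0$ and any of the three objectives, and consider instances in which every slack is at most $L+L^\varepsilon$. Deciding whether the optimum reaches a given threshold is*

1. *EXP-complete for the discounted horizon;*
2. *PSPACE-complete for the finite horizon.*

*In the second case, the optimum has no FPTAS unless $\mathrm P=\mathrm{PSPACE}$.*

*Proof.* There are at most $2^K$ calendars and exponentially many actions. Linear programming therefore solves the discounted problem in exponential time. Depth-first evaluation of the Bellman equation solves the finite-horizon problem in polynomial space.

For hardness, Lemma 5 lets us work with welfare. Put $T^*=\lceil100K^3/\kappa\rceil$ and $\gamma=1-1/T^*$. If a rule earns $W_T$ in the first $T$ periods, its discounted welfare $W$ satisfies
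$$(1-\gamma)W=(1-\gamma)^2\sum_{T\ge1}\gamma^{T-1}W_T .$$
Let $U$ be the optimal discounted welfare. Lemmas 8 and 9 give
$$(1-\gamma)U\ge G-0.26\kappa\ \text{ on yes-inputs},\qquad(1-\gamma)U\le G-0.99\kappa\ \text{ on no-inputs}.\tag{1}$$
This proves EXP-hardness.

The same two bounds hold for the optimal welfare per period over the horizon $T^*$. For a language in PSPACE, $\tau$ is polynomial, and hence so are $T^*$ and $G/\kappa$. This proves PSPACE-hardness with an inverse-polynomial relative gap. ∎

A mechanism need not know its own expected revenue. The next theorem shows that its decisions are just as hard to compute.

**Theorem 11 (Optimal Menu).** *In the discounted setting of Theorem 10, computing the first menu of an optimal posted-price policy is EXP-hard under polynomial-time Turing reductions. Hence there is $\alpha>0$ such that no algorithm computes it in time $O(2^{N^\alpha})$ on all inputs of size $N$.*

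*Proof.* Take the discounted instance above, and write $U(C)$ for its optimal welfare from calendar $C$. For $\ell\in\{K,K+1\}$, let $C_\ell$ be the calendar in which only $[K,K+\ell)$ is booked. Let $C'$ be the one in which only $[0,K)$ is booked.

Starting from $C_\ell$, the slots before the block expire within $K$ periods, and those after it are out of reach for the first $\ell$ periods. Hence $U(C_\ell)=U_{\rm left}+\gamma^\ell U(C')$, where $U_{\rm left}$ does not depend on $\ell$. With $c_\ell=\gamma(U-U(C_\ell))$, we get
$$c_{K+1}-c_K=\gamma^{K+1}(1-\gamma)U(C').$$
Also $\gamma^KU\le U(C')\le U$, and $(2K+1)(1-\gamma)G\le\kappa/100$. By (1), the difference $c_{K+1}-c_K$ is at least $G-0.27\kappa$ on yes-inputs and at most $G-0.99\kappa$ on no-inputs.

To estimate $c_\ell$, add a test type with $L=\ell$, $A=D=K+1$, value $v$ and probability $\zeta$, and scale the other probabilities by $1-\zeta$. The test type forms a new zone, so Lemma 5 still applies. Every revenue-optimal policy is therefore welfare-optimal.

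Couple the old and new job sequences until the first test job. This shows that the optimal welfare from any calendar changes by at most $\zeta V_{\max}/(1-\gamma)^2$, where $V_{\max}$ is the largest value. Choose $\zeta$, with polynomially many bits, to make this at most $\kappa/200$. Then every optimal first menu sells to the test job if $v>c_\ell+\kappa/100$, and none does if $v<c_\ell-\kappa/100$.

Binary search on $v$ now finds $c_K$ and $c_{K+1}$ within $\kappa/50$ using polynomially many menus, and this decides the language. The time bound follows from the deterministic time hierarchy theorem. ∎

## 5 Conclusions and Future Work

If no job can choose between two holes, the value of a calendar is the sum of the values of its holes. An additional slack of $L^\varepsilon$ lets a job see across a thin wall, and optimal pricing then becomes as hard as any exponential-time computation. For welfare and for revenue with private values, this places the threshold at slack $(1+o(1))L$. A polynomial-time mechanism for general windows must therefore approximate, or restrict its placements as in [1].

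**Future Work.** Three cases remain open:

- exact optimization when $A=0$ for all jobs but the seller may leave gaps;
- revenue with private types and slack between $1$ and $L$, which Lemma 1 reduces to a one-period problem;
- sellers who may move an accepted job within its window.

## A Detailed Proofs

### A.1 Narrow Windows

**Proof of Lemma 1.** We use backward induction. Shifting never merges holes, so the claim for $t+1$ gives the stated formula for $c_t(I)$. In particular, this cost depends only on $I$ and the hole containing it.

Two intervals of length $L$ in different holes have starts at least $L+1$ apart. So each type fits in at most one hole, and its purchase depends only on the prices in that hole. Therefore $\mathrm{Opt}(C,c_t)=\sum_h\mathrm{Opt}(h,c_t)$. Substituting into the Bellman equation completes the step. ∎

**Proof of Lemma 2.** For welfare, post the price $c(I)$ for each $I$. Every job then takes a least costly suitable interval exactly when its value covers the cost, which is optimal type by type.

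With private values, offer each $(L,A,D)$ its least costly suitable interval, and try all prices in the support of $V$, as well as $\infty$.

With private types and zero slack, each job wants one specific interval. Replace each price $\pi(I)$ by the minimum price of a free interval containing $I$, and sell each buyer exactly the interval it wants. Payments are unchanged and costs do not increase. So we may restrict to menus that are monotone under inclusion, and maximize
$$\sum_{I\subseteq h}\Pr[\text{the job wants }I,\ V\ge\pi(I)]\,\bigl(\pi(I)-c(I)\bigr),$$
where a term with $\pi(I)=\infty$ is zero.

Let $v_1<\dots<v_k=\infty$ be the candidate prices, and let $z_{I,j}=\mathbf 1[\pi(I)\ge v_j]$ for $j\ge2$. The objective is affine in $z$. The constraints are $z_{I,j+1}\le z_{I,j}$, and $z_{I,j}\le z_{I',j}$ for $I\subseteq I'$. This is a maximum-weight closure problem, which one minimum cut solves [19]. ∎

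**Proof of Theorem 3.** For a finite horizon, evaluate the recursion of Lemma 1 with $O(TK^2)$ calls to Lemma 2. Each period multiplies the common denominator by an integer of polynomial bit length, so all numbers have polynomial size.

For the discounted horizon, let $T\to\infty$ in Lemma 1 to obtain stationary values $f$. For bounded holes, the recursion decreases the right endpoint and can be evaluated directly.

The values of the unbounded holes $[a,\infty)$, for $0\le a\le K$, solve the Bellman equation of a discounted process with $K+1$ states. In this process, selling $[x,y)$ leads to $[y-1,\infty)$ and earns the additional reward $\gamma f([a,x)^-)$. By the proof of Lemma 2, we may restrict the actions in the three cases to, respectively:

- assignments of an interval, or of nothing, to each type;
- one priced interval for each $(L,A,D)$;
- monotone menus that sell exactly the wanted interval.

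Over these action sets, the procedures of Lemma 2 find a best action for arbitrary costs. They therefore separate over the standard linear program of the process, whose constraints have polynomial bit length. The ellipsoid method [20] solves it exactly in polynomial time. Lemma 2 then gives the optimal menu for each hole. ∎

### A.2 Verifiers

**Proof of Lemma 4.** Goldwasser, Kalai and Rothblum [16] prove that every language in P has a public-coin interactive proof with perfect completeness and soundness error $1/2$, whose verifier runs in logarithmic space and polynomial time. Apply this to an exponentially padded version of the given language. The padding need not be stored, because the position of the input head can be kept in binary. This gives a verifier with polynomial space and exponential time. For PSPACE, Shamir's public-coin protocol [17] gives the same completeness and soundness in polynomial time.

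Convert the verifier to one tape. Let $S$ bound its space, the logarithm of its running time, and the input length. Run it $S^2$ times in sequence, and accept if all runs accept. ∎

### A.3 The Structure of Layouts

**Proof of Lemma 6.** A slot covered at stage $r$ is missing from $R+1-r$ of the sets $F_0,\dots,F_R$. So the bricks contribute $\sum_r2(|\Lambda|-|F_r|)$. We now fix a stage $r$ and add its probes to its term of this sum.

A job of length $L$ fits in a given hole of size $s\ge L$ for exactly $s-L+(D-A)+1$ arrival periods. For a size probe this number is $s+1$, and the probe never fits in two holes at once. Hence a hole of size $s\ge\min\Sigma_r$ receives $(s+1)\beta_r(\sigma)$ from the size probes, where $\sigma$ is the largest element of $\Sigma_r$ not exceeding $s$.

The wall probe arriving in period $t$ fits in a hole exactly when $t+D$ lies in its shadow. All shadows lie in $[0,T+2K)$, and $2\cdot\mathbf 1[k\ge1]=1+k-|k-1|$ for integers $k\ge0$. So the wall probe contributes
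$$T+2K+\sum_{h:\,|h|\ge\min\Sigma_r}(|h|+w_r)-\sum_{0\le y<T+2K}|n_r(y)-1|.$$

Adding these terms gives the formula, with $d_r(s)=2s$ for $s<\min\Sigma_r$, and otherwise
$$d_r(s)=2s-(s+w_r)-(s+1)\beta_r(\sigma)=\frac{(w_r+1)(s-\sigma)}{\sigma+1}.$$
This is at most $2s$, and it vanishes when $s=\sigma$. If $s\ge\sigma+1$, then $s-\sigma\ge s/(\sigma+1)$, so $d_r(s)\ge s/H^2$. ∎

**Proof of Lemma 7.** *Holes and walls alternate.* Fix $r$. Every hole of $F_r$ that meets $J$ has its size in $\Sigma_r$. Every slot of $J$ lies in a shadow, so some hole meets the first $w_r+1$ slots of $J$.

Let $[a,a')$ be a hole that meets $J$, with $a'+w_r\in J$. No hole starts in $[a',a'+w_r)$, since its first slot would lie in two shadows. But slot $a'+w_r$ lies in a shadow, so a hole starts there. Thus, apart from the ends of $J$, the set $F_r$ alternates between holes of allowed size and walls of thickness $w_r$.

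*Walls grow by two bricks.* Holes have sizes in $(0.9H,H)$, and walls have thickness at most $H/100$. So, away from the ends of $J$, each hole of $F_{r-1}$ contains exactly one hole of $F_r$, and each wall of $F_r$ contains exactly one wall of $F_{r-1}$. This proves item 1 and the final claim of the lemma.

At stage $r\ge1$, a wall gains $80M$ slots from bricks whose lengths lie in $(29M,51M)$. It therefore gains exactly two bricks, of lengths $40M\pm x_e$ for some edge $e$ entering layer $r$. Its centre moves by $\pm x_e$ if they are on opposite sides, and by $\pm40M$ otherwise.

Before and after the stage, the distance between neighbouring centres differs from $H$ by less than $M$. So neighbouring moves differ by less than $2M$. It follows that at each stage all the walls make the same kind of move: $+x_e$, $-x_e$, $+40M$ or $-40M$, where $e$ may depend on the wall.

*The first stage.* After stage 1, neighbouring centres are $H+a_z-a_y$ apart for a compatible pair $(y,z)$, and $y\ne z$. This excludes the moves $\pm40M$. The rest of the argument uses only hole sizes and wall thicknesses, so after reflecting we may assume that the moves are $+x_e$.

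If a wall and its right neighbour use edges into $u'$ and $v'$, then $a_{v'}-a_{u'}=a_z-a_y$. By $(\ast)$, $(u',v')=(y,z)$.

*Later stages.* Suppose that the walls have traced compatible paths with sign $+1$ up to layer $r-1\ge1$. Take a wall and its right neighbour, at vertices $u$ and $v$. Then $u\ne v$, and their centres are $H+a_v-a_u$ apart. Let their stage-$r$ bricks belong to the edges $(\bar u,u')$ and $(\bar v,v')$. Their new distance is $H+a_z-a_y$, with $(y,z)$ compatible in layer $r$.

- If the moves are $\pm40M$, then $(\ast)$ gives $\{v,y\}=\{u,z\}$. Comparing the vertices of layer $r-1$ gives $u=v$, which is false.
- If the moves are $-x_e$, then $\{v,\bar v,u',y\}=\{u,\bar u,v',z\}$ as multisets. Hence $\bar v=u$ and $\bar u=v$. For a wall with two neighbours, the tail of its edge then equals the vertices of both neighbours. This is impossible, because their labels differ.
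- So the moves are $+x_e$, and $\{v,\bar u,v',y\}=\{u,\bar v,u',z\}$. Layer $r-1$ gives $\bar u=u$ and $\bar v=v$. Layer $r$ gives $(u',v')=(y,z)$.

Each wall thus extends its own path, and the new vertices are compatible. Items 2 and 3 follow by induction. ∎

### A.4 Bounds on Welfare

Consider a wall of $F_0$ of thickness $w_0$ that grows at stage 1, with sign $\theta$, along the edge from the root to label $0$. Its *site* is the slot at which a coin brick would start if attached to the resulting wall on side $\theta$.

A site $y$ shows *heads* if the job of period $y-A^*$ is a coin brick. This is the only period in which a coin brick can be booked at $y$. The bricks of stages 0 and 1 lie in earlier zones, so whether $y$ is a site is determined before that period.

**Proof of Lemma 8.** *The plan.* Place stage-0 walls at $K+H,\,K+2H,\dots$. Let them trace linked columns with sign $+1$, starting from counter $0$ and the initial configuration. A column of label $0$ has $c=1$ exactly when its planned site shows heads. Prover bits follow the strategy that always wins. Every run accepts, so the plan continues forever.

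The first two stages of the plan are deterministic. Up to and including the period in which a wall's coin is revealed, the zones after the coin zone reach only slots more than $H/2$ to the left of that wall. Hence the part of the plan that concerns a job is always known when the job arrives.

Apply Lemma 6 to the planned walls inside $\Lambda$. All losses occur within $O(K)$ slots of the ends, so the score is at least $3(R+1)T-O(RK)$. Discarding bricks that start at $T$ or later, and probe periods outside $[0,T)$, loses another $O(RK)$. There is one site per $3H$ slots, so the expected bonuses total at least $\eta T/(6H)-O(K)$. The plan is therefore worth at least $GT-O(RK)$.

*The rule.* Book an arriving brick if a planned interval of its type starts in its window and is free. Planned intervals of one type are more than $M$ apart, so they never compete for a job.

Book a stage-$r$ probe inside the planned $F_r$ if it fits there and no probe arrived in the previous $K$ periods. The chosen slots are free: booked bricks of stages at most $r$ avoid them, later stages have not reached them, and older probes have finished.

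*The loss.* A planned brick other than a coin brick has $M+1$ periods in which to arrive, all after its type is determined. It fails to arrive with probability at most $e^{-pM}$. A planned coin brick arrives by definition. Any planned brick is obstructed by a probe with probability at most $(K+1)Z\delta$. At most $T$ bricks are counted, each worth at most $K$.

In each period, the probes yield their planned weight in expectation, unless a probe arrived in the previous $K$ periods. That event has probability at most $KZ\delta$, and the total weight is at most $3(R+1)\le K$.

The loss per period is thus $O(Ke^{-pM}+K^3\delta)$. We have $pM\ge\nu^{14}$, $1/\kappa=2^{O(\nu)}$ and $\delta=\kappa/K^4$. So the loss is at most $\kappa/4$ for long inputs. ∎

**Proof of Lemma 9.** Fix a rule and a horizon $T$. We may assume that accepted jobs receive exactly $L$ slots. Extend the i.i.d. job sequence to all integer periods, and reject every job outside $[0,T)$. The booked bricks form a random layout. Let $\varphi$ be its number of flawed slots. Call a site *missed* if it shows heads but no coin brick starts there, and let $\mu$ be the number of missed sites.

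*Welfare is bounded by the score.* A stage-$r$ probe can be accepted in period $t$ only if it fits in $F_r$. By the order of the zones, this event is determined before period $t$. The probe's expected contribution in that period is therefore at most its weight times the probability of the event. By Lemma 6, the expected welfare without bonuses is at most
$$3(R+1)T+O(RK)-\mathbb E[\varphi]/H^2.$$

*Bonuses.* Call a slot of $\Lambda$ *safe* if it is more than $10H$ from every flawed slot and from both ends of $\Lambda$. At most $21H(\varphi+2)$ slots are unsafe. By Lemma 7, a coin brick that starts at a safe slot starts at a site, and safe sites are at least $3H$ apart.

Each site is determined before its coin, so the expected number of heads is half the expected number of sites. The expected number of coin bricks is therefore at most
$$\frac{T}{6H}+O(K)+32H\,\mathbb E[\varphi]-\mathbb E[\mu].$$
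Since $32H\eta=1/(2H^2)$, the expected welfare is at most
$$GT+O(RK)-\eta\,\mathbb E[\varphi+\mu].\tag{2}$$

*Every block is likely to contain an error.* We claim that any block of $B$ consecutive slots in $[0,T)$ contains a flawed slot or a missed site with probability at least $1/2$. Summing over $\lfloor T/B\rfloor$ disjoint blocks in (2) then proves the lemma, since $\kappa=\eta/(2B)$.

Suppose a block contains neither. By Lemma 7 it contains $2\tau$ linked columns, and each column of label $0$ has $c=1$ exactly when its site shows heads. So, for some slot $y$ of the block and some sign $\theta$, the following event occurs.

> $E(y,\theta)$: For $0\le j<\tau$, a stage-0 wall of thickness $w_0$ starts at $y_j=y+\theta jH$ and traces, with sign $\theta$, a column with counter $j$. These columns are linked, begin in the initial configuration, and record the coins of their sites.

Fix $y$ and $\theta$. The position that each site must have is now deterministic. Let $\xi_i$ indicate heads at this position for column $3\Delta i$, where $0\le i<n$. Each $\xi_i$ is a fair bit, revealed in a fixed period and independent of everything earlier.

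The path traced at $y_j$, if there is one, is final before period $y_j+H$. The coin of column $j'$ is revealed no earlier than period $y_{j'}-H-K$. Since $\Delta\ge4Z+2$ for long inputs,

> $(\ast\ast)$ a column is final before the coin of any column at least $\Delta$ places to its right is revealed.

*The case $\theta=+1$.* Let $Y_0$ be the verifier's optimal acceptance probability. For $1\le i\le n$, put $Y_i=0$ if columns $0,\dots,3\Delta(i-1)+\Delta$ violate the conditions of $E(y,\theta)$. Otherwise, let $Y_i$ be the optimal acceptance probability from the configuration output by the last of them, with $n-i$ steps left.

By $(\ast\ast)$, $Y_i$ and this configuration are determined before $\xi_i$. If the next step of the verifier is random, it must use $\xi_i$. If it is not, it cannot increase the optimal acceptance probability. Hence $\mathbb E[Y_{i+1}]\le\mathbb E[Y_i]$. The event $E(y,+1)$ implies $Y_n=1$, so its probability is at most $Y_0\le2^{-S^2}$.

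*The case $\theta=-1$.* The latch of column $3\Delta i+\Delta$ must equal $\xi_i$. That column now lies $\Delta$ places to the left of column $3\Delta i$, so by $(\ast\ast)$ its latch is fixed before $\xi_i$ is revealed. The rule must therefore predict $n$ successive fair bits. It succeeds with probability at most $2^{-n}\le2^{-S^2}$.

A union bound over $y$ and $\theta$ gives probability at most $2B\cdot2^{-S^2}$. As $B=2^{O(S)}$, this is at most $1/2$ for long inputs, which proves the claim. ∎
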